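\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}
\title[Determining Sets of Orders for R\'enyi Entropy]{Determining Sets of Orders for R\'enyi Entropy\\ over Countably Infinite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask for which sets $A$ of orders the R\'enyi entropies $H_\alpha(\cP)$, $\alpha\in A$, determine a distribution $\cP$ over $\mathbb{Z}_+$ up to rearrangement. We impose a two-sided logarithmic integral condition on the tail of $\cP$, which holds for the Zipf, geometric, Poisson and discrete Gaussian laws. Under this condition, a subset $A$ of the region of convergence determines $\cP$ among all distributions if and only if $\sum_{\alpha\in A}(\alpha-\alpha_c)=\infty$, where $\alpha_c$ is the critical exponent of $\cP$. When the sum converges, we construct a continuum of distributions, arbitrarily close to $\cP$, with the same entropies on $A$. For regularly behaved tails, neither side of the condition can be weakened. In particular, the criterion is valid for $p_n\asymp n^{-\beta}\exp(\pm\ln^\gamma n)$, $\beta>1$, $0<\gamma<1$, exactly when $\gamma<1/2$, and for $p_n\asymp\exp(-n^\rho)$, $\rho>0$, exactly when $\rho\le2$.
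\end{abstract}
\maketitle

\section{Introduction}

The R\'enyi entropies \cite{renyi} attach to a probability distribution $\cP=(p_1,p_2,\ldots)$ a function of a real parameter $\alpha\geq0$, namely
\begin{equation}
 H_\alpha(\cP)=\frac{1}{1-\alpha}\ln Z_\cP(\alpha),\qquad Z_\cP(\alpha)=\sum_n p_n^\alpha ,
\end{equation}
with $H_1(\cP)=-\sum_n p_n\ln p_n$. Zero masses are left out of all sums. Over an infinite alphabet this function may take the value $\infty$. Kova\v{c}evi\'c, Stanojevi\'c and \v{S}enk \cite{kss} introduced the \emph{region of convergence} and the \emph{critical exponent},
\begin{equation}
 \cR(\cP)=\{\alpha\ge0: H_\alpha(\cP)<\infty\},\qquad \alpha_c=\inf\cR(\cP)\in[0,1].
\end{equation}
They computed both for the standard tails, and proved that $H_\alpha(\cP)$ is continuous in $\alpha$ throughout $\cR(\cP)$.

Here we examine how far this regularity can be strengthened. In the interior of $\cR(\cP)$ continuity improves to analyticity, and the values along any convergent sequence of distinct orders fix the masses of $\cP$. We construct examples which show that this fails at $\alpha_c$, and we find what remains true there. Under a tail condition that covers all five examples of \cite{kss}, the entropies with orders in a set $A\subseteq\cR(\cP)$ fix the masses if and only if
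\begin{equation}\label{eq_muntz}
 \sum_{\alpha\in A}(\alpha-\alpha_c)=\infty
\end{equation}
(Theorem \ref{th_main}). For instance, a geometric distribution is determined by its entropies of orders $1/k$, $k\geq1$, and is not determined by those of orders $1/k^2$. We then show that the criterion breaks down in three different ways just outside the tail condition.

The closest earlier work concerns functions with equal $L^p$ norms. Conditions on the exponents that force such functions to be equimeasurable go back to Andersen \cite{andersen}. Using the full M\"untz theorem \cite{be}, Klun \cite{klun} proved that $\sum (p-1)/((p-1)^2+1)=\infty$ suffices for exponents $p\geq1$ and functions in $L^1\cap L^\infty$, a setting that includes sequences. Erd\'elyi \cite{erdelyi} proved that $\sum p/(p^2+1)=\infty$ is necessary and sufficient for bounded functions on spaces of finite measure. Accordingly, we claim no novelty for Proposition \ref{prop_interior} below, nor for the sufficiency of \eqref{eq_muntz} when $Z_\cP(\alpha_c)<\infty$.

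To our knowledge the other results are new. They involve two difficulties. First, M\"untz's theorem supplies a signed measure that annihilates the given powers, whereas every symbol of an alphabet counts exactly once. We can only move the masses of the prescribed $\cP$, so we must solve an infinite nonlinear system. Second, when $Z_\cP(\alpha_c)=\infty$, uniqueness depends on growth near $\alpha_c$. Hayman and Korenblum \cite{hk} found the growth rate up to which the zeros of an analytic function on a radius of the disc obey the Blaschke condition. But no such growth bound is given for the competing distribution, since $A$ may have very long gaps.

\section{Determining sets}

We say that $A\subseteq\cR(\cP)$ \emph{determines} $\cP$ if every distribution $\cQ$ with $H_\alpha(\cQ)=H_\alpha(\cP)$ for all $\alpha\in A$ is a rearrangement of $\cP$, i.e., has the same nonzero masses with the same multiplicities. Nothing else is assumed about $\cQ$. Equal entropies at $\alpha$ give $Z_\cQ(\alpha)=Z_\cP(\alpha)$, and the converse holds for $\alpha\neq1$.

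Throughout, $\alpha_c$ is the critical exponent of $\cP$. The letters $C$ and $\delta$ denote positive constants that may change from line to line. The symbol $\asymp$ means that the ratio of the two sides eventually stays between two such constants.

\begin{lemma}\label{lem_moments}
Let $(p_n)$ and $(q_n)$ be sequences in $(0,1]$. If $\sum p_n^\alpha=\sum q_n^\alpha<\infty$ along a sequence of orders strictly decreasing to $\beta\ge0$, then
\[
 \sum_n p_n^\beta\ln^l(1/p_n)=\sum_n q_n^\beta\ln^l(1/q_n),\qquad l=0,1,2,\ldots
\]
\end{lemma}
\begin{proof}
By Rolle's theorem and induction, the $l$th derivatives of the two power sums also agree along a sequence strictly decreasing to $\beta$. Apply monotone convergence.
\end{proof}

\begin{proposition}\label{prop_interior}
If $A\subseteq\cR(\cP)$ has an accumulation point $\beta\in(\alpha_c,\infty]$, then $A$ determines $\cP$.
\end{proposition}
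\begin{proof}
Let $Z_\cQ=Z_\cP$ on $A$. If $\cQ$ is not a rearrangement of $\cP$, let $t$ be the largest mass whose multiplicities in the two differ. Then $t^{-\alpha}(Z_\cP(\alpha)-Z_\cQ(\alpha))$ tends to a nonzero integer as $\alpha\to\infty$. This settles the case $\beta=\infty$.

For finite $\beta$ it suffices to show that $Z_\cQ(\beta-\delta)<\infty$ for some $\delta>0$, since the identity theorem then reduces the claim to the first case. This is clear if $A$ has a point below $\beta$. Otherwise, multiply the identities of Lemma \ref{lem_moments} by $\delta^l/l!$ and add them. For $\delta<\beta-\alpha_c$ this gives $Z_\cQ(\beta-\delta)=Z_\cP(\beta-\delta)<\infty$.
\end{proof}

Thus the only infinite sets left to consider are sequences converging to $\alpha_c$. From now on $\cP$ has infinite support, $p_1\ge p_2\ge\cdots>0$, and $x_n=\ln(1/p_n)$. Let $\mu_\cP$ be the measure that puts weight $p_n^{\alpha_c}$ at $x_n$ for each $n$. Define $\mu_\cQ$ in the same way, with the same exponent $\alpha_c$. A hat denotes the Laplace transform, so that
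\[
 \hat\mu_\cP(s)=\int e^{-sx}\,d\mu_\cP(x)=Z_\cP(\alpha_c+s).
\]
The tail of $\cP$ enters through its \emph{profile}
\begin{equation}
 w(u)=\sum_{n:\ u\le\sqrt{x_n}<u+L}p_n^{\alpha_c}.
\end{equation}
Here $L>0$ is a constant, and every hypothesis on $w$ is required for one value of $L$ only.

Call a nondecreasing function $\Omega:[0,\infty)\to[0,\infty)$ \emph{small} if
\begin{equation}\label{eq_log}
 \int_1^\infty\frac{\Omega(u)}{u^2}\,du<\infty .
\end{equation}
Such a function is $o(u)$. Our tail condition is that $|\ln w(u)|\le\Omega(u)$ for a small $\Omega$ and all large $u$. It is a two-sided analogue of Krein's condition in the Stieltjes moment problem \cite{akhiezer}.

\begin{example}\label{ex_zipf}
Let $p_n\asymp n^{-\beta}\ln^b n$, where $\beta>1$, or $\beta=1$ and $b<-1$. Then $\alpha_c=1/\beta$ and $\sqrt{x_n}=\sqrt{\beta\ln n}+o(1)$. Hence $w(u)\asymp u^{1+2b/\beta}$, and the tail condition holds.
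\end{example}

\begin{example}\label{ex_geom}
Let $p_n\asymp\exp(-bn^\rho)$, where $b>0$ and $0<\rho\le2$. Then $\alpha_c=0$, so $w$ counts symbols. The differences $\sqrt{x_{n+1}}-\sqrt{x_n}$ are bounded. For a large $L$ we therefore have $1\le w(u)\le Cu^{2/\rho}$ eventually, and the tail condition holds. The same argument applies to Poisson distributions.
\end{example}

\section{Uniqueness at the critical exponent}

To avoid estimating an unknown $\cQ$, we trap it between two finitely supported measures that depend only on $\cP$. This is the classical method of Markov and Krein \cite{ks}.

\begin{lemma}\label{lem_quad}
Let $a_1>\cdots>a_n>0$. There is a finitely supported positive measure $\nu_n$ on $[0,\infty)$ such that $\hat\nu_n(a_k)=\hat\mu_\cP(a_k)$ for $k\le n$, with the following property. If $\hat\mu_\cQ$ is finite on $(0,\infty)$ and takes the same $n$ values (for example, if $\cQ=\cP$), then
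\[
 \hat\nu_n\le\hat\mu_\cQ\ \text{ on }(0,a_n),\qquad (-1)^n(\hat\mu_\cQ-\hat\nu_n)\ge0\ \text{ on }(a_1,\infty).
\]
\end{lemma}
\begin{proof}
We use the existence of principal representations \cite[Chapter II]{ks}. Consider a Chebyshev system of $n$ continuous functions on $[0,1]$ and a finite positive measure with infinite support. Then the same $n$ integrals are produced by a positive measure that consists of $\lfloor n/2\rfloor$ atoms in $(0,1)$ and, if $n$ is odd, one atom at $1$. Apply this to the functions $t^{a_k-a_n}$ and to the image of $e^{-a_nx}\mu_\cP$ under $t=e^{-x}$. We obtain $\nu_n$ with $\lfloor n/2\rfloor$ atoms in $(0,\infty)$ and, if $n$ is odd, one at $0$.

Suppose $\mu_\cQ\neq\nu_n$. The coefficients of the Dirichlet series $\hat\mu_\cQ-\hat\nu_n$ change sign at most $n$ times: at most twice for each atom of $\nu_n$ in $(0,\infty)$, and at most once for an atom at $0$. By Descartes' rule for Dirichlet series \cite[Part V, Chapter 1]{ps}, the number of sign changes bounds the number of zeros in $(0,\infty)$, counted with multiplicity. So the $a_k$ are the only zeros, they are simple, and all $n$ sign changes occur. The last fact forces the first nonzero coefficient to have sign $(-1)^n$. This is then the sign of the series on $(a_1,\infty)$, and the sign flips at each $a_k$.
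\end{proof}

The change of variable in the next proof is a version of the idea behind \cite{hk}. The additional step is to obtain the necessary growth bound from the zeros themselves.

\begin{theorem}\label{th_unique}
Suppose that $w(u)\le e^{\Omega(u)}$ for a small $\Omega$ and all large $u$. Then every $A\subseteq\cR(\cP)$ satisfying \eqref{eq_muntz} determines $\cP$.
\end{theorem}
\begin{proof}
By Proposition \ref{prop_interior} we may assume that $A=\{\alpha_c+a_k\}$, where $a_k$ strictly decreases to $0$ and $\sum a_k=\infty$. Let $Z_\cQ=Z_\cP$ on $A$. For $t>a_1$, Lemma \ref{lem_quad} places $\hat\mu_\cQ(t)$ between $\hat\nu_{n-1}(t)$ and $\hat\nu_n(t)$. We shall show that both bounds tend to $\hat\mu_\cP(t)$ along a sequence of values of $n$. Proposition \ref{prop_interior} then finishes the proof.

\emph{Step 1: a majorant.} Choose numbers $e_j\ge0$, $j\geq0$, such that
\[
 e_{j+1}\ge\tfrac34e_j,\qquad \sum_j e_j\le\tfrac18,\qquad 2^je_j\ge\Omega(2^{j+3})+j\ \text{ for large }j .
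\]
To do so, convolve a far enough tail of the summable sequence $2^{-j}(\Omega(2^{j+3})+j)$ with $(3/4)^j$. For $J\le\infty$ and $s>0$ put
\[
 V_J(y)=\sum_{j\le J}2^je_j\min(1,4^{-j}y^2),\qquad \kappa_J(s)=\sup_{y\ge0}\,\big(V_J(y)-sy^2\big).
\]
The function $\kappa_J$ is nonnegative and nonincreasing, and $\kappa_J(1/2)=0$.

For large $j$ the set $2^{j+2}\le\sqrt x<2^{j+3}$ has $\mu_\cP$-measure at most $C2^je^{\Omega(2^{j+3})}$, and $V_\infty(\sqrt x/4)\ge2^je_j$ on this set. Hence $C_0=\int e^{-V_\infty(\sqrt x/4)}d\mu_\cP$ is finite, and $\hat\mu_\cP(s)\le C_0e^{\kappa_\infty(16s)}$.

Let $J$ be finite and $r=2^{-J-2}$. Since $V_\infty(y)\le V_J(y)+ry^2$, we have $\kappa_\infty(r+s)\le\kappa_J(s)$. Therefore
\begin{equation}\label{eq_major}
 \hat\mu_\cP(r+s)\le C_0e^{\kappa_J(s)}\quad(s>0),\qquad
 \hat\mu_\cP(r)\le C_0e^{\kappa_J(s)}\quad(0<s\le8r).
\end{equation}

\emph{Step 2: the choice of $J$.} Let $\sigma_j$ be the sum of those $a_k$ that lie in $(2^{-j-1},2^{-j}]$. The partial sums of $\sum_j(\sigma_j-72e_j-5\cdot2^{-j})$ tend to infinity, so they reach a new maximum at infinitely many indices $J$. For such $J$,
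\begin{equation}\label{eq_record}
 \sum_{i=j}^J\sigma_i\ge72\sum_{i=j}^Je_i+5\cdot2^{-j},\qquad 1\le j\le J .
\end{equation}
Take a large $J$ of this kind and let $n$ be the number of $a_k>2r$. As $\sigma_J>0$, we have $a_n\le2^{-J}$. Let $\nu$ be either $\nu_{n-1}$ or $\nu_n$, and put
\[
 F(s)=\hat\nu(r+s)-\hat\mu_\cP(r+s),\qquad M=\sup_{s>0}\hat\nu(r+s)e^{-\kappa_J(s)}<\infty .
\]
Then $|F(s)|\le(M+C_0)e^{\kappa_J(\re s)}$ for $\re s>0$.

\emph{Step 3: a change of variable.} For $\re z>0$ let
\[
 \chi(z)=8\sum_{j\le J}e_j\frac{2^jz}{2^j+z},\qquad s(z)=\frac1{z+\chi(z)} .
\]
We have $|\chi(z)|\le|z|$. Also $\re\chi(z)\ge4V_J(|z|)$, because $\re\frac{z}{2^j+z}\ge\frac12\min(1,4^{-j}|z|^2)$. Thus $\re s(z)>V_J(|z|)/|z|^2$. Since $V_J(y)$ is nondecreasing and $V_J(y)/y^2$ is nonincreasing, this implies $\kappa_J(\re s(z))\le V_J(|z|)$. Consequently $F(s(z))e^{-\chi(z)}$ is analytic and bounded by $M+C_0$ in the right half-plane.

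For $z>0$ we have $1/(2z)\le s(z)\le1/z$. So for each $k<n$ there is $z_k\in[1/(2a_k),2/a_k]$ with $s(z_k)=a_k-r$, and $F(s(z_k))=0$. Divide by the Blaschke factors $(z_k-z)/(z_k+z)$, each of which is at most $e^{-2z/z_k}$ when $0<z\le z_k$. This gives
\begin{equation}\label{eq_blaschke}
 |F(s(z))|\le(M+C_0)\exp\Big(\chi(z)-z\sum_{k<n,\ a_k\le1/(2z)}a_k\Big),\qquad z>0 .
\end{equation}

\emph{Step 4: a bound on $M$.} Let $2^{j-2}\le z\le2^{j-1}$, where $2\le j\le J$. From $e_{i+1}\geq\frac34e_i$ we get $\sum_{i<j}2^ie_i\le2^{j+1}e_j$, and hence
\[
 \chi(z)\le8\sum_{i<j}2^ie_i+8z\sum_{i=j}^Je_i\le72z\sum_{i=j}^Je_i .
\]
The sum in \eqref{eq_blaschke} is at least $\sum_{i=j}^J\sigma_i-a_n$. By \eqref{eq_record}, the exponent in \eqref{eq_blaschke} is then at most $-4z2^{-j}\le-1$. The values $s(z)$ for $1\le z\le2^{J-1}$ cover $[8r,1/2]$, so on this interval
\[
 \hat\nu(r+s)e^{-\kappa_J(s)}\le C_0+(M+C_0)/e .
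\]
The inequality extends to $s>1/2$ because $\hat\nu$ is nonincreasing and $\kappa_J(1/2)=0$. It extends to $s<8r$ by \eqref{eq_major}, because $\hat\nu(r+s)\le\hat\nu(r)\le\hat\mu_\cP(r)$ by Lemma \ref{lem_quad}. Thus $M\le C_0+(M+C_0)/e$, and so $M\le3C_0$.

Finally, fix $t>a_1$ and take $z\in[1/(2t),2/t]$ with $s(z)=t-r$. By \eqref{eq_blaschke},
\[
 |\hat\nu(t)-\hat\mu_\cP(t)|\le4C_0\exp\Big(\frac2t-\frac1{2t}\sum_{k<n,\ a_k\le t/4}a_k\Big).
\]
The right side tends to $0$ as $J\to\infty$ through the indices of Step 2.
\end{proof}

\section{Distributions with equal entropies}

We turn to the construction. The plan is to raise the largest mass of $\cP$ slightly and to compensate by moving masses in the tail. The compensation is possible because exponential sums are controlled by their values on any set spaced like the squares. We prove this first.

Let $a_1\ge a_2\ge\cdots>0$ be an infinite sequence with $ka_k\to0$, repetitions being allowed. Then $\prod_k(1+a_k^2y^2)=e^{o(y)}$ as $y\to\infty$. Write $D=d/dx$, and let $\cM$ be the space of real functions annihilated by $\prod_{k\le K}(D+a_k)$ for some $K$. It is spanned by the functions $x^le^{-a_kx}$ with $l$ less than the multiplicity of $a_k$.

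Let $W:[0,\infty)\to(0,\infty)$ be monotone, with $\ln W(u)=o(u)$, and put
\[
 \|g\|=\sup_{u\ge0}W(u)|g(u^2)| .
\]
Call $W$ \emph{admissible} for $(a_k)$ if, for each $\epsilon>0$, there are a continuous function $f$ on $[0,\infty)$ and a constant $C$ such that:
\begin{enumerate}
\item[(F1)] $|f(v^2)|\le C(1+v)^{-6}W(u)$ whenever $v/2\le u\le v$;
\item[(F2)] $\hat f$ vanishes at each $a_k$, to at least the multiplicity of $a_k$;
\item[(F3)] $|\hat f(t)|^{-1}\le C(1+|t|)e^{\epsilon/|t|}$ on the rays $\arg t=\pm\pi/3$.
\end{enumerate}
Condition (F2) says that $\int_0^\infty fg=0$ for all $g\in\cM$. Such annihilating functions are a standard tool in M\"untz approximation \cite{lk}.

\begin{lemma}\label{lem_growth}
Let $W$ be admissible. For each $\epsilon>0$ there is $C$ such that, for all $g\in\cM$,
\begin{align}
 |g(\zeta^2)|&\le C\|g\|\,e^{\epsilon|\zeta|}, && |\arg\zeta|\le\pi/24, \label{eq_sector}\\
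 |g(\zeta^2)|&\le C\|g\|\,e^{\epsilon|\zeta|+2a|\zeta|^2}, && \zeta\in\mathbb{C}, \label{eq_plane}
\end{align}
where $a$ is the largest $a_k$ that occurs in $g$.
\end{lemma}
\begin{proof}
Let $\|g\|=1$. Each estimate below holds for every $\epsilon\in(0,1)$, with $C$ depending on $\epsilon$ but not on $g$. We therefore absorb constant multiples of $\epsilon$ without comment. For $s>0$,
\[
 |\hat g(s)|\le C\int_0^\infty e^{\epsilon\sqrt x-sx}\,dx\le Ce^{\epsilon/s}.
\]
The transform $\hat g$ is rational, with poles among the $-a_k$. For nonreal $t$, the function $y\mapsto\int_0^yg(x)e^{-t(y-x)}dx-\hat g(-t)e^{-ty}$ is a complex linear combination of members of $\cM$. So (F2) gives, for $\arg t=\pm\pi/3$,
\[
 \hat f(t)\hat g(-t)=\int_0^\infty\!\!\int_0^yf(y)g(x)e^{-t(y-x)}\,dx\,dy .
\]
Where $x\ge y/2$, the integrand is at most $C(1+\sqrt y)^{-6}$ in modulus, by (F1). Where $x<y/2$, it is at most $Ce^{\epsilon\sqrt y-|t|y/4}$. The double integral is thus at most $Ce^{\epsilon/|t|}$ in modulus. By (F3), the rational function $\Psi(\lambda)=\lambda\hat g(1/\lambda)$ satisfies
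\begin{equation}\label{eq_rays}
 |\Psi(\lambda)|\le Ce^{\epsilon|\lambda|}
\end{equation}
on the three rays $\arg\lambda=0,\pm2\pi/3$.

In a sector of opening $2\pi/3$ that contains no poles, such a bound passes from the boundary to the interior, with the same $C$ and with $2\epsilon$ in place of $\epsilon$. Indeed, multiply by $\exp(-2\epsilon\lambda e^{-i\theta})$, where $\theta$ is the direction of the bisector, and use the maximum principle. Hence \eqref{eq_rays} holds for $|\arg\lambda|\le2\pi/3$.

Next let $\Pi(\lambda)=\prod(1-a_k^2\lambda^2)$, with one factor for each pole of $\hat g$, counted with multiplicity. The polynomial $\Pi\Psi$ obeys \eqref{eq_rays} on the three rays, and therefore in the whole plane. For $|\lambda|\le1/(2a)$ we have $|\Pi(\lambda)|\ge\prod_{k\ge1}(1+a_k^2|\lambda|^2)^{-2}$. Altogether,
\[
 |\hat g(s)|\le C|s|e^{\epsilon/|s|}\qquad\text{if }|\arg s|\le2\pi/3\ \text{ or }\ |s|\ge2a .
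\]

Now use $g(\zeta^2)=\frac1{2\pi i}\oint e^{s\zeta^2}\hat g(s)\,ds$. The circle $|s|=2a+\sqrt\epsilon/(1+|\zeta|)$ gives \eqref{eq_plane}, with $2\sqrt\epsilon$ in place of $\epsilon$. This also proves \eqref{eq_sector} for $|\zeta|\le1$. For $|\zeta|\geq1$, integrate instead over the arc $|s|=\sqrt\epsilon/|\zeta|$, $|\arg s|\le2\pi/3$, and over the rays $\arg s=\pm2\pi/3$ that start at its ends. On these rays $\re(s\zeta^2)\le-|s||\zeta|^2\sin(\pi/12)$, and \eqref{eq_sector} follows in the same way.
\end{proof}

\begin{lemma}\label{lem_sampling}
Let $W$ be admissible, $h>0$ and $j_0\ge1$. Put $\omega_j=j^6\sup\{W(u):jh/2\le u\le2jh\}$. There is $C$ such that
\begin{equation}\label{eq_sampling}
 \|g\|\le C\sum_{j\ge j_0}\omega_j|g(v_j^2)|
\end{equation}
for all $g\in\cM$ and all real sequences $(v_j)$ with $|v_j-jh|\le h/4$.
\end{lemma}
\begin{proof}
Let $\|g\|=1$, put $G(\zeta)=g(\zeta^2)$, and denote the sum in \eqref{eq_sampling} by $S$. For a large integer $m$ let $N=\lfloor m/100\rfloor$, and interpolate $G$ at the nodes $v_{m+i}$, $|i|\le N$.

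Let $|\zeta-mh|\le h$. Then $|\zeta-v_{m+i}|\le(|i|+2)h$, while $|v_j-v_{j'}|\ge(|j-j'|-\frac12)h$. Since $\prod_{l=1}^k(l-\frac12)\ge k!/(2k+1)$, the $i$th Lagrange basis polynomial is bounded at $\zeta$ by
\[
 \frac{(N+2)!^2\,(4N+1)^2}{(N+i)!\,(N-i)!}\le CN^6 .
\]
Write the remainder as Hermite's integral over the circle $|\xi-mh|=mh/10$, which lies in the sector of \eqref{eq_sector}. On this circle $|\zeta-v_{m+i}|\le\frac12|\xi-v_{m+i}|$. The remainder is therefore at most $C2^{-2N}e^{2\epsilon mh}$, with $\epsilon$ as small as we wish. It follows that
\[
 W(u)|G(\zeta)|\le C(S+e^{-\delta u})\qquad\text{if }|u-mh|\le h/2 .
\]
By Cauchy's estimates, for each $l\ge0$,
\begin{equation}\label{eq_tight}
 W(u)|g^{(l)}(u^2)|\le C_l(S+e^{-\delta u}),\qquad u\ge u_0 .
\end{equation}
The constants here depend neither on $g$ nor on the nodes.

Suppose that the lemma is false. Then there are functions $g_i\in\cM$ of norm $1$, and systems of nodes, whose sums $S_i$ tend to $0$. By \eqref{eq_plane} and Montel's theorem, we may assume that $g_i\to g$ locally uniformly in $\mathbb{C}$. We may also assume that, for each $j$, the $j$th node converges to some $v_j$. By \eqref{eq_tight}, $\|g_i^{(l)}-g^{(l)}\|\to0$ for every $l$. In particular $\|g\|=1$, and $g(v_j^2)=0$ for all $j\ge j_0$.

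For large $K$ consider $\varphi=\prod_{k\le K}(D+a_k)g$. A nonzero member of $\cM$ has finitely many real zeros, so $g\notin\cM$ and $\varphi\ne0$. Rescale it so that $\|\varphi\|=1$. It is a limit, both in norm and locally uniformly, of members of $\cM$ whose exponents are at most $a_K$. So it satisfies \eqref{eq_sector}, and \eqref{eq_plane} with $a=a_K$, with constants independent of $K$.

Choose $u$ with $W(u)|\varphi(u^2)|\ge\frac12$, and let $R=\max(u,200hK)$. The interval $[u,u+R/100]$ contains at least $R/(100h)-j_0-2$ of the points $v_j$. By Rolle's theorem, each operator $D+a_k$ lowers the number of distinct zeros in an interval by at most one. Hence $\varphi(\zeta^2)$ has at least $R/(200h)-j_0-2$ zeros in $[u,u+R/100]$.

For $K$ large we have $|\varphi(\zeta^2)|\le Ce^{3\epsilon R}$ on the disc $|\zeta-u|\le R/10$. If $R=u$, this follows from \eqref{eq_sector}. If $R=200hK$, it follows from \eqref{eq_plane}, because then $a_KR\to0$. Jensen's formula on this disc gives
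\[
 \tfrac12\le W(u)|\varphi(u^2)|\le Ce^{4\epsilon R}\,10^{-R/(200h)} .
\]
For small $\epsilon$ this is false once $K$ is large enough.
\end{proof}

The constant in \eqref{eq_sampling} does not depend on the nodes. This allows us to solve the nonlinear problem by a fixed point argument.

\begin{proposition}\label{prop_deform}
Let $W$ be admissible for $(a_k)$. If $\alpha_c<1$, assume that $1-\alpha_c$ occurs at least twice among the $a_k$. Suppose that
\begin{equation}\label{eq_room}
 w(v)\ge v^7W(u)\qquad\text{for all large $v$ and all }u\in[v/2,2v].
\end{equation}
Then for each $\eta\in(0,1)$ there is a continuum of distributions $\cQ$, no two of them rearrangements of each other, such that $|\ln(q_n/p_n)|\le\eta$ for all $n$, $q_n/p_n\to1$, and
\[
 H_\alpha(\cQ)=H_\alpha(\cP)\qquad\text{for }\alpha=1,\ \alpha=\alpha_c,\text{ and }\alpha=\alpha_c+a_k,\ k\ge1 .
\]
\end{proposition}
\begin{proof}
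Let $h=8L$ and $I_j=\{n:jh\le\sqrt{x_n}<jh+L\}$ for $j\ge j_0$. Take $j_0$ so large that \eqref{eq_room} holds at every $v=jh$, and that
\[
 x_n>x_1+1,\qquad \big|\sqrt{x_n+\theta}-jh\big|\le h/4\qquad(n\in I_j,\ |\theta|\le1).
\]
Let $T=\prod_{j\ge j_0}[-\eta/j,\eta/j]$, with the product topology. For $0<\tau<\min(\eta,x_1)$ and $t\in T$ define
\begin{equation}\label{eq_Q}
 q_1=e^\tau p_1,\qquad q_n=e^{-t_j}p_n\ \ (n\in I_j),\qquad q_n=p_n\ \text{ otherwise}.
\end{equation}
For $g\in\cM$ put $\phi_g(x)=\int_x^\infty e^{-\alpha_cy}g(y)\,dy$ and
\begin{align*}
 \Lambda(g)&=\int_{x_1-\tau}^{x_1}e^{-\alpha_cy}g(y)\,dy,\\
 \Lambda_j^t(g)&=\sum_{n\in I_j}\int_0^1e^{-\alpha_c(x_n+\theta t_j)}g(x_n+\theta t_j)\,d\theta .
\end{align*}
Since $g$ decays exponentially, $\sum_j\sup_t|\Lambda_j^t(g)|<\infty$. By construction,
\begin{equation}\label{eq_change}
 \sum_n\phi_g(\ln(1/q_n))-\sum_n\phi_g(x_n)=\Lambda(g)-\sum_jt_j\Lambda_j^t(g).
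\end{equation}
We seek one $t$ for which the right side vanishes for all $g$.

The functional $\Lambda_j^t$ is integration against a positive measure of mass at least $w(jh)/e$. By the mean value theorem there are points $v_j$, with $|v_j-jh|\le h/4$, such that
\[
 |\Lambda_j^t(g)|\ge e^{-1}w(jh)|g(v_j^2)|\ge\delta j\,\omega_j|g(v_j^2)| .
\]
The second inequality uses \eqref{eq_room}. Lemma \ref{lem_sampling} now yields
\[
 |\Lambda(g)|\le C\tau\|g\|\le C_1\tau\sum_j|\Lambda_j^t(g)|/j ,
\]
where $C_1$ is independent of $g$, $t$ and $\tau$.

Let $\tau\le\eta/C_1$. Then $(\eta\Lambda_j^t(g)/j)_j\mapsto\Lambda(g)$ is a well-defined functional of norm at most $1$ on a subspace of $\ell^1$. By the Hahn--Banach theorem, the convex set
\[
 E(t)=\Big\{t'\in T:\ \sum_jt_j'\Lambda_j^t(g)=\Lambda(g)\ \text{ for all }g\in\cM\Big\}
\]
is nonempty. The sums that define it are continuous in $(t,t')$, so $E$ has a closed graph. The Kakutani--Fan--Glicksberg theorem \cite{glicksberg} states that a set-valued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point if it has nonempty convex values and a closed graph. So there is $t\in E(t)$, and for this $t$ the difference \eqref{eq_change} vanishes on $\cM$.

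Taking $g=e^{-a_kx}$ gives $\sum q_n^\alpha=\sum p_n^\alpha$ for $\alpha=\alpha_c+a_k$. Lemma \ref{lem_moments} extends this to $\alpha=\alpha_c$. One of these orders equals $1$, so $\cQ$ is a probability distribution. The Shannon entropies agree as well: use $g=xe^{-(1-\alpha_c)x}$ if $\alpha_c<1$, and Lemma \ref{lem_moments} with $l=1$ if $\alpha_c=1$. The claims about $q_n/p_n$ are read off from \eqref{eq_Q}. The largest mass of $\cQ$ is $e^\tau p_1$, so different values of $\tau$ never give rearrangements of each other.
\end{proof}

It remains to find an admissible weight.

\begin{theorem}\label{th_example}
Suppose that $w(u)\ge e^{-\Omega(u)}$ for a small $\Omega$ and all large $u$. Let $A\subseteq\cR(\cP)$ satisfy $\sum_{\alpha\in A}(\alpha-\alpha_c)<\infty$. Then for each $\eta\in(0,1)$ there is a continuum of distributions $\cQ$, no two of them rearrangements of each other, such that $|\ln(q_n/p_n)|\le\eta$ for all $n$, $q_n/p_n\to1$, and $H_\alpha(\cQ)=H_\alpha(\cP)$ for all $\alpha\in A\cup\{1\}$.
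\end{theorem}
\begin{proof}
Take an infinite, nonincreasing, summable sequence $(a_k)$ of positive numbers that contains every positive $\alpha-\alpha_c$, $\alpha\in A$. If $\alpha_c<1$, let it also contain $1-\alpha_c$ twice. Then $ka_k\to0$. The weight $W(u)=(1+u)^{-8}e^{-\Omega(2u)}$ satisfies \eqref{eq_room}. By Proposition \ref{prop_deform}, we only have to show that it is admissible.

Put $\sigma=1+2\sum a_k$ and $N(r)=3\Omega(4\sqrt{6\sigma}/r)+r^{-1/2}$. By \eqref{eq_log}, the nonincreasing function $N$ is integrable on $(0,1)$. So the numbers $\sup\{r\le1:N(r)\ge k\}$, $k\geq1$, are summable. Discard finitely many of them to obtain a sequence $(b_k')$ with sum at most $1$, and let $b_k=2a_k+b_k'$. Then
\[
 \sum_k b_k\le\sigma,\qquad \#\{k:b_k\ge r\}\ge N(r)-C\quad(r>0).
\]
Define
\[
 \Phi(s)=\frac1{s+1}\prod_k\frac{s-a_k}{s+b_k},\qquad f(x)=\frac1{2\pi i}\oint e^{sx}\Phi(s)\,ds ,
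\]
where the integral is taken over a large circle. The function $\Phi$ is analytic outside a bounded part of $(-\infty,0]$ and vanishes at infinity. Thus $f$ is entire, and $\hat f=\Phi$ for large $\re s$.

Let $|\arg s|\le2\pi/3$ and $\xi=\max(0,-\re s)$. Then $2b_k\xi\le\frac12(|s|^2+b_k^2)$. Using $1-y\ge e^{-2y}$ on $[0,\frac12]$, we get
\[
 \Big|\frac{s-a_k}{s+b_k}\Big|^2\le\frac{|s|^2+a_k^2+2a_k\xi}{|s|^2+b_k^2-2b_k\xi}
 \le\frac{|s|^2+a_k^2}{|s|^2+b_k^2}\,e^{6b_k\xi/|s|^2}.
\]
The last fraction is at most $1$, and it is at most $\frac12$ when $b_k\ge2|s|$. Hence
\[
 |\Phi(s)|\le C\,2^{-N(2|s|)/2}e^{3\sigma\xi/|s|^2}.
\]

Let $x=v^2\ge1$ and $r=\sqrt{6\sigma}/v$. Move the contour so that it consists of the segment $[-ir,ir]$, the arcs of $|s|=r$ from $\pm ir$ to $re^{\pm2\pi i/3}$, and the rays $\arg s=\pm2\pi/3$ beyond them. It may pass through $0$, because $\Phi$ is bounded in the right half-plane. On the new contour $3\sigma\xi/|s|^2\le\xi x/2$. So the integrand is at most $C2^{-N(2r)/2}$ in modulus on the segment and the arcs, and at most $Ce^{-|s|x/4}$ on the rays. Therefore
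\[
 |f(v^2)|\le Ce^{-\Omega(2v)-\delta\sqrt v}+Ce^{-\delta v}\le C(1+v)^{-6}W(v).
\]
As $W$ decreases, this is (F1). It also shows that $\hat f=\Phi$ for all $\re s>0$, which gives (F2). Finally, for $\arg t=\pm\pi/3$ we have $|t-a_k|\ge\frac{\sqrt3}2|t|$, and so
\[
 |\Phi(t)|^{-1}\le(1+|t|)\prod_k(1+2b_k/|t|).
\]
Since $\sum b_k<\infty$, this gives (F3) for every $\epsilon>0$.
\end{proof}

Theorems \ref{th_unique} and \ref{th_example} together prove our main result.

\begin{theorem}\label{th_main}
Let $\cP$ have infinite support, and suppose that $|\ln w(u)|\le\Omega(u)$ for a small $\Omega$ and all large $u$. Then a set $A\subseteq\cR(\cP)$ determines $\cP$ if and only if $\sum_{\alpha\in A}(\alpha-\alpha_c)=\infty$.
\end{theorem}

Orders above $1$ lie in the region of convergence of every distribution. For them we obtain a statement with no tail condition.

\begin{corollary}
A set $A\subseteq(1,\infty)$ determines every distribution over $\mathbb{Z}_+$ if and only if $\sum_{\alpha\in A}(\alpha-1)=\infty$.
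\end{corollary}
\begin{proof}
Let the sum diverge. Distributions with $\alpha_c<1$, including those of finite support, are covered by Proposition \ref{prop_interior}. If $\alpha_c=1$, then $w\le1$ and Theorem \ref{th_unique} applies. If the sum converges, apply Theorem \ref{th_example} to Example \ref{ex_zipf} with $\beta=1$.
\end{proof}

\section{The limits of the criterion}

We now show that the integral \eqref{eq_log} marks the true boundary. Call a nondecreasing $\Omega\geq0$ \emph{large} if that integral diverges and $\Omega$ is regular in the following sense: on $(0,\infty)$, the ratio $\Omega(u)/\sqrt u$ is nondecreasing and the ratio $\Omega(u)/u$ is nonincreasing. Examples are $\delta u$ and $u/\ln(u+e^2)$.

A large function increases continuously and strictly from $0$ to $\infty$. If $y_k$ is defined by $\Omega(y_k)=k$, then
\begin{equation}\label{eq_yk}
 \sum_{k\geq1}\frac1{y_k}=\int_0^\infty\frac{\lfloor\Omega(u)\rfloor}{u^2}\,du=\infty .
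\end{equation}

\begin{theorem}\label{th_sharp}
Let $\Omega$ be large.
\begin{enumerate}
\item[(a)] If $w(u)\le e^{-\Omega(u)}$ for all large $u$, then every infinite set $A\subseteq\cR(\cP)$ determines $\cP$.
\item[(b)] If $w(u)\ge e^{\Omega(u)}$ for all large $u$, then some $A\subseteq\cR(\cP)$ satisfies \eqref{eq_muntz} and does not determine $\cP$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $Z_\cQ=Z_\cP$ on $A$. By Proposition \ref{prop_interior} we may assume that $A$ accumulates at $\alpha_c$. By Lemma \ref{lem_moments}, $\mu_\cP$ and $\mu_\cQ$ then have the same moments $m_k$.

We have $\Omega(u+L)\le(1+L/u)\Omega(u)$, and $\Omega(u)\ge\delta\sqrt u$ for $u\geq1$. Summing over windows of length $L$ shows that $\int e^{\Omega(\sqrt x)/2}d\mu_\cP<\infty$. Also $\Omega(zy_k)\ge k\sqrt z$ for $z\ge1$. Hence
\[
 m_k\le C\sup_{u\geq0}u^{2k}e^{-\Omega(u)/2}\le(Cy_k)^{2k},\qquad k\geq1,
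\]
and $\sum m_k^{-1/(2k)}=\infty$ by \eqref{eq_yk}. By Carleman's theorem \cite{akhiezer}, only one positive measure on $[0,\infty)$ has such moments. So $\mu_\cQ=\mu_\cP$, and $\cQ$ is a rearrangement of $\cP$.

(b) Here $\alpha_c<1$, since otherwise $w\le1$. We may assume that $\Omega(u)=o(u)$, replacing $\Omega$ by $u/\ln(u+e^2)$ if this fails. The regularity of $\Omega$ gives
\begin{align*}
 \sum_k\ln\Big(1+\frac{y^2}{y_k^2}\Big)&=\int_0^\infty\frac{2y^2\lfloor\Omega(u)\rfloor}{u(u^2+y^2)}\,du\\
 &\le2\int_0^y\frac{\Omega(u)}u\,du+2y^2\int_y^\infty\frac{\Omega(u)}{u^3}\,du\le6\Omega(y).
\end{align*}
By \eqref{eq_yk} we can choose $\theta_k$ decreasing to $0$ with $\sum\theta_k/y_k=\infty$. Let $(a_k)$ consist of the numbers $\theta_k/y_k$ and two copies of $1-\alpha_c$. Since $k/y_k=\Omega(y_k)/y_k$, we have $ka_k\to0$. For each $\theta\in(0,1)$,
\[
 \sum_k\ln(1+a_k^2y^2)\le6\Omega(\theta y)+O(\ln y)\le6\sqrt\theta\,\Omega(y)+O(\ln y),
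\]
so this sum is $o(\Omega(y))$.

The weight $W=e^{\Omega/4}$ satisfies \eqref{eq_room}, because $\Omega(2v)\le2\Omega(v)$. To see that it is admissible, take
\[
 \Phi(s)=\frac{e^{-\epsilon/s}}s\prod_k\Big(1-\frac{a_k^2}{s^2}\Big),\qquad f(x)=\frac1{2\pi i}\oint e^{sx}\Phi(s)\,ds ,
\]
where the integral is taken over any circle about $0$. On the circle $|s|=\sqrt\epsilon/v$ we have $\re(sv^2-\epsilon/s)=0$. Therefore
\[
 |f(v^2)|\le\prod_k(1+a_k^2v^2/\epsilon)=e^{o(\Omega(v))}\qquad(v\to\infty).
\]
Since $W(u)\ge e^{\Omega(v)/8}$ for $u\ge v/2$, condition (F1) holds. Hence $\hat f=\Phi$ in the right half-plane, which gives (F2). On the rays $\arg t=\pm\pi/3$ we have $|1-a_k^2/t^2|\ge1$, which gives (F3). By Proposition \ref{prop_deform}, the set $A=\{\alpha_c+a_k\}$ does not determine $\cP$.
\end{proof}

The tail condition can also fail because the masses are so sparse that $w$ vanishes at arbitrarily large points. The Gaussian tail is the last one for which the criterion holds. The following argument is in the style of Tur\'an's power sum method \cite{turan}.

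\begin{theorem}\label{th_gauss}
If $n^{-2}\ln(1/p_n)\to\infty$, then $\alpha_c=0$, and $\cP$ is determined by some set $A\subseteq(0,\infty)$ with $\sum_{\alpha\in A}\alpha<\infty$.
\end{theorem}
\begin{proof}
The hypothesis gives $Z_\cP(s)=o(s^{-1/2})$ as $s\to0$. So $\alpha_c=0$, and the function $N(x)=2eZ_\cP(1/(2x))$ is $o(\sqrt x)$. For each $j\ge1$ we can therefore choose an integer $K_j\ge j$ such that $X_j=2^jK_j^2$ satisfies
\begin{equation}\label{eq_Kj}
 N(X_j)+\int_2^{X_j}\frac{N(x)}x\,dx\le\frac{K_j}j .
\end{equation}
Let $A$ consist of the numbers $2^{-i}$, $i\ge1$, and $k/X_j$, $1\le k\le K_j$, $j\geq1$. Its elements sum to at most $2$.

Suppose that $Z_\cQ=Z_\cP$ on $A$ and that $\cQ$ is not a rearrangement of $\cP$. Write
\[
 Z_\cP(\alpha)-Z_\cQ(\alpha)=\sum_{l\ge0}d_le^{-\alpha\xi_l},
\]
where $0\le\xi_0<\xi_1<\cdots$ and the $d_l$ are nonzero integers. For $x\ge2$, the order $2^{-i}\in(1/(2x),1/x]$ shows that at most $N(x)$ of the $\xi_l$ lie in $[0,x]$.

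Take $j$ large, and write $K=K_j$, $X=X_j$ and $z_l=e^{-\xi_l/X}$. Let $m$ be the last index with $\xi_m\le X$, so that $m\le K/j$. The polynomial
\[
 \psi(z)=z^{K-m}\prod_{l=1}^m\frac{z-z_l}{z_0-z_l}
\]
has degree $K$ and no constant term. Hence $\sum_ld_l\psi(z_l)=0$.

For $1\le l\le m$ we have $z_0-z_l\ge(\xi_l-\xi_0)/(eX)\ge\delta\max(\xi_l,2)/X$, with $\delta\le1$ independent of $j$. The sum of $\ln(X/\max(\xi_l,2))$ over these $l$ is at most the integral in \eqref{eq_Kj}. Thus $\prod_{l=1}^m(z_0-z_l)^{-1}\le(e/\delta)^{K/j}$. For $l>m$ we have $z_l<1/e$. Moreover $\sum_l|d_l|z_l\le2Z_\cP(1/X)\le K$. It follows that
\[
 z_0^K\le|d_0\psi(z_0)|\le\sum_{l>m}|d_l\psi(z_l)|\le Ke^{1-K}(e^2/\delta)^{K/j}.
\]
As $j\to\infty$ the right side tends to $0$, while $z_0^K=\exp(-\xi_0/(2^jK))$ tends to $1$. This is a contradiction.
\end{proof}

\begin{example}
Let $p_n\asymp n^{-\beta}\exp(b\ln^\gamma n)$, where $\beta>1$, $b\ne0$ and $0<\gamma<1$. Then $\alpha_c=1/\beta$. The window that defines $w(u)$ corresponds to an interval of values of $\ln n$ of length $\asymp u$, located at $(1+o(1))u^2/\beta$. So
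\[
 \ln w(u)=(b\beta^{-1-\gamma}+o(1))\,u^{2\gamma}.
\]
For $\gamma<1/2$, condition \eqref{eq_muntz} is necessary and sufficient, by Theorem \ref{th_main}. For $\gamma\ge1/2$, Theorem \ref{th_sharp} shows that it is not necessary if $b<0$, and not sufficient if $b>0$.
\end{example}

\begin{example}
Let $p_n\asymp\exp(-\ln^\rho n)$, where $\rho>1$. Then $\alpha_c=0$ and $\ln w(u)=(1+o(1))u^{2/\rho}$. By Theorems \ref{th_main} and \ref{th_sharp}(b), the criterion is valid exactly when $\rho>2$. For $p_n\asymp\exp(-n^\rho)$, $\rho>0$, it is valid exactly when $\rho\le2$, by Example \ref{ex_geom} and Theorem \ref{th_gauss}.
\end{example}

\section{Conclusions}

The critical exponent of $\cP$ is the only point at which the orders where $\cP$ shares a finite R\'enyi entropy with a different distribution can accumulate, rearrangements being excluded. Under the tail condition of Theorem \ref{th_main}, entropies can be shared on a prescribed set $A\subseteq\cR(\cP)$ exactly when $\sum_{\alpha\in A}(\alpha-\alpha_c)<\infty$. The other distribution can then be taken arbitrarily close to $\cP$ in total variation, with the same asymptotics.

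The critical exponent alone does not decide which sets are determining. The tails $\exp(-\ln^2n)$, $\exp(-n)$ and $\exp(-n^3)$ all have the region of convergence $(0,\infty)$. Yet \eqref{eq_muntz} is insufficient for the first, exact for the second, and unnecessary for the third. We have not described all determining sets in the cases of Theorems \ref{th_sharp}(b) and \ref{th_gauss}, nor for profiles that oscillate between the regimes treated here.

\end{document}
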